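\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ok}{\hfill$\blacksquare$}

\begin{document}
\title{Criteria for stabilizing a multi-delay stochastic system whose inputs have i.i.d.\ random impulse responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies mean-square stabilization of a discrete-time linear plant on which each input acts through its own random impulse response. The responses of different inputs are independent and identically distributed (i.i.d.). The taps of one response may be arbitrarily dependent and infinite in number, and the state matrix may be singular. We assume that the taps are summable, with a stronger decay condition if the plant has poles on the unit circle. For controllers that learn each tap once it has acted, we prove that some causal law stabilizes the plant if and only if one Riccati equation, of order at most that of the plant, has a positive definite solution. An equivalent linear matrix inequality is given. If the taps take countably many values, nonlinear state feedback does as well as observing them. This extends the criteria of Tan, Zhang, Sui and Wong, which need finitely many uncorrelated taps and an invertible state matrix, and covers plants that no linear time-invariant controller stabilizes. As an application, for every law of i.i.d.\ packet delays and losses we find in closed form the stabilization threshold of the best time-stamped linear superposition receiver.
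\end{abstract}

\section{Introduction}

Without delay, mean-square stabilizability under white multiplicative noise is characterized by a generalized Riccati equation or a linear matrix inequality (LMI); see \cite{dekoning,rami}. For one or several input delays, criteria in terms of coupled Riccati equations were obtained in \cite{zhang15,li16}, and It\^o systems were treated in \cite{xu}. Tan, Zhang, Sui and Wong \cite{tan} considered
\begin{equation}
x_{t+1}=Ax_t+\sum_{\tau=0}^D(B_\tau+\omega^\tau_tC_\tau)u_{t-\tau}\label{old}
\end{equation}
with $A$ invertible. They showed that a single delay-dependent algebraic Riccati equation (DDARE) of the order of $A$ decides stabilizability. Their proof uses that the noises attached to different delays are uncorrelated.

This property fails when the delay itself is random, since a packet that arrives after one step cannot also arrive after two. Li, Lu and Su \cite{lls21,lls24} modeled such channels by finite random impulse responses with correlated scalar taps. They obtained necessary and sufficient conditions for stabilization by linear time-invariant (LTI) output feedback, under structural assumptions on the plant. Bounded random delays can also be treated as jump systems on an augmented state \cite{xiao}. If all arriving packets are applied, this state has dimension $n+mD$, and there are up to $2^D$ patterns of packets in flight. To our knowledge, no criterion of the order of the plant has been given for these channels over all causal controllers.

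We give such a criterion for i.i.d.\ responses under the summability Assumptions 1--2 below. The contributions are as follows.
\begin{itemize}
\item Theorems \ref{th1} and \ref{th2} extend both criteria of \cite{tan} to matrix taps with arbitrary dependence within a response, to unbounded delays and to singular $A$. The controller learns the past taps, and necessity holds over all causal laws.
\item Theorem \ref{th3} shows that, for countably valued taps, observing the state is as good as observing the past taps.
\item Theorem \ref{th4} gives the exact threshold and delay margin of a random-delay channel, optimized over linear superposition receivers, for every stabilizable plant with a pole outside the unit circle.
\end{itemize}
The gain over LTI design is unbounded. On the channel of Example \ref{ex2}, no LTI controller stabilizes a pole $a\geq3$, whatever the receiver weights. With suitable weights, our laws stabilize every $a>1$.

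The method starts from Artstein's reduction \cite{artstein}, which was combined with conditional expectation in \cite{tan}. We attach to each input a martingale, namely the current forecast of its total discounted effect on the plant. Its increments act as orthogonal noises even though the taps are dependent. Summing second moments over time then removes the delays.

Notation: A prime denotes transpose, $\|\cdot\|$ the Frobenius norm and $\rho(\cdot)$ the spectral radius. $Z>0$ ($Z\geq0$) means positive definite (semidefinite). A random sequence $y$ is square summable if $\sum_{t\geq0}\E|y_t|^2<\infty$.

\section{Problem formulation}

Let $\xi_s$, $s\in\mathbb Z$, be independent copies of a random element $\xi$. The element $\xi_s$ describes what happens to the input issued at time $s$. For a function $Y$ of $\xi$, write $Y^s$ for the same function of $\xi_s$, and likewise for $\sigma$-algebras. Consider
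\begin{equation}
x_{t+1}=Ax_t+\sum_{s\leq t}H^s_{t-s}u_s,\qquad t\geq0,\label{sys}
\end{equation}
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the \emph{taps} $H_0,H_1,\ldots$ are matrix functions of $\xi$. Let $D\leq\infty$ be such that $H_\tau=0$ for $\tau>D$. The initial data $x_0$ and $u_s$, $s<0$, are deterministic, with finitely many $u_s$ nonzero.

The knowledge about an input of age $k$ is a $\sigma$-algebra $\cH_k\subset\sigma(\xi)$. We allow any filtration for which $\cH_0$ is trivial and $H_k$ is $\cH_{k+1}$-measurable. The smallest one, $\cH_k=\sigma(H_0,\ldots,H_{k-1})$, is called \emph{natural}. The information at time $t$ is
\[
\mathcal F_t=\bigvee_{s<t}\cH^s_{t-s},
\]
so $x_t$ is $\mathcal F_t$-measurable. An input is \emph{admissible} if it is adapted to $(\mathcal F_t)$ and square summable.

\begin{definition}
System \eqref{sys} is mean-square stabilizable if, for all initial data, some admissible input gives $\E|x_t|^2\to0$.
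\end{definition}

Let $\mathcal S$ be the class of sequences $(Y_k)_{k\geq0}$ of matrix functions of $\xi$ with $\sum_k(\|\E Y_k\|+\E\|Y_k\|^2)<\infty$.

\noindent\textbf{Assumption 1} $(H_\tau)\in\mathcal S$.

\noindent\textbf{Assumption 2} If $A$ has eigenvalues of modulus one, and $\nu$ is the largest size of their Jordan blocks, then
\[
\sum_\tau(1+\tau)^\nu(\E\|H_\tau\|^2)^{1/2}<\infty.
\]

For $D<\infty$ these assumptions only require finite second moments. Our two aims are to decide stabilizability by a test whose size does not depend on $D$, and to find the exact threshold for random delays.

\begin{remark}
System \eqref{old} with mutually independent noises is the case $H^s_\tau=B_\tau+\omega^\tau_{s+\tau}C_\tau$. A random delay $d\in\{0,1,\ldots,\infty\}$, with $d=\infty$ meaning loss, is the case $H_\tau=\mathbf 1_{\{d=\tau\}}B$. It satisfies Assumption 1 for every law of $d$. So does multi-path routing, $H_\tau=\sum_i\mathbf 1_{\{d_i=\tau\}}B_i$, for every joint law of finitely many path delays $d_i$. A larger filtration describes earlier notice, such as an immediate report of a loss.
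\end{remark}

\section{Main results}

\subsection{Riccati-type Stabilization Criterion}

Choose $T$ and $\tilde T$ with $[T'~\tilde T']$ invertible and
\[
TA=A_1T,\qquad \tilde TA=A_2\tilde T,
\]
where $A_1\in\mathbb R^{q\times q}$ carries the eigenvalues of modulus at least one and $A_2$ the others. If $D<\infty$, any splitting with $A_1$ invertible and $\rho(A_2)<1$ may be used instead, for instance $T=I$ when $A$ is invertible. We take $q\geq1$, since otherwise the zero input stabilizes.

The discounted effect of an input and its forecasts are
\[
M=\sum_{\tau\geq0}A_1^{-\tau}TH_\tau,\qquad M_k=\E(M|\cH_k).
\]
Define
\begin{align}
L&=\E M,\qquad N_k=A_1^k(M_{k+1}-M_k),\label{LN}\\
G_k&=\E(\Gamma_k|\cH_k),\qquad \Gamma_k=\sum_{j\geq0}A_1^{-j-1}TH_{k+j}.\nonumber
\end{align}
Since $M_k=\sum_{\tau<k}A_1^{-\tau}TH_\tau+A_1^{1-k}G_k$, we have
\begin{equation}
A_1G_0=L,\qquad TH_k+G_{k+1}=A_1G_k+N_k.\label{rec}
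\end{equation}

\begin{lemma}\label{lem1}
a) If $(Y_k)\in\mathcal S$ and $u$ is admissible, then $y_t=\sum_{s=0}^tY^s_{t-s}u_s$ is square summable.

b) Under Assumptions 1--2, the series above converge in mean square, $(G_k)\in\mathcal S$, and $\sum_k\E\|N_k\|^2<\infty$.
\end{lemma}

\textbf{Proof.}
a) Write $Y_k=\E Y_k+\tilde Y_k$. The means contribute a square summable sequence by Young's convolution inequality. For $r<s$, the centered matrix $\tilde Y^s_{t-s}$ is independent of $(u_s,u_r,\xi_r)$. The terms $\tilde Y^s_{t-s}u_s$ are therefore orthogonal for fixed $t$, and their total energy is at most $\sum_k\E\|Y_k\|^2\sum_s\E|u_s|^2$.

b) We first show $(\Gamma_k)\in\mathcal S$. This is clear if $D<\infty$. If no eigenvalue has modulus one, then $\sum_j\|A_1^{-j}\|<\infty$, and we apply Young's inequality in $\ell^1$ to the means and in $\ell^2$ to the mean-square norms. Otherwise $\|A_1^{-j-1}T\|\leq c(1+j)^{\nu-1}$, so
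\[
\sum_k(\E\|\Gamma_k\|^2)^{1/2}\leq c\sum_\tau(1+\tau)^\nu(\E\|H_\tau\|^2)^{1/2}<\infty.
\]
The same bounds give convergence of the series. Conditioning preserves means and does not increase second moments, so $(G_k)\in\mathcal S$. The last claim follows from \eqref{rec}.
\ok

Hence the mutually adjoint maps
\[
\Pi(Z)=\sum_{k\geq0}\E(N_k'ZN_k),\quad \Pi^*(U)=\sum_{k\geq0}\E(N_kUN_k')
\]
are well defined. Introduce the $\mathcal F_t$-measurable auxiliary state
\begin{equation}
\eta_t=Tx_t+\sum_{s=0}^{t-1}G^s_{t-s}u_s.\label{eta}
\end{equation}
The initial inputs enter through $\delta_t=\sum_{s<0}H^s_{t-s}u_s$, which is square summable by Assumption 1.

\begin{lemma}\label{lem2}
Let Assumptions 1--2 hold and let $u$ be adapted with finite second moments. Put $\zeta_t=A_1\eta_t+Lu_t+T\delta_t$ and $U_s=\E(u_su_s')$. Then
\begin{align}
\eta_{t+1}&=\zeta_t+\sum_{s=0}^tN^s_{t-s}u_s,\label{red}\\
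\E(\eta_{t+1}\eta_{t+1}')&=\E(\zeta_t\zeta_t')+\sum_{s=0}^t\E(N_{t-s}U_sN_{t-s}').\label{cov}
\end{align}
\end{lemma}

\textbf{Proof.}
By \eqref{sys} and \eqref{eta},
\[
\eta_{t+1}=A_1Tx_t+T\delta_t+\sum_{s=0}^t(TH^s_{t-s}+G^s_{t-s+1})u_s,
\]
and \eqref{rec} gives \eqref{red}. All terms have finite second moments because $u_s$ is independent of $\xi_s$.

Fix $0\leq s\leq t$ and let $\mathcal K=\cH^s_{t-s}\vee\sigma(\xi_r:r\neq s)$, which contains $\mathcal F_t$. The vectors $\zeta_t$, $u_s$ and $N^r_{t-r}u_r$, for $r\leq t$ and $r\neq s$, are $\mathcal K$-measurable. By independence and the martingale property,
\[
\E(N^s_{t-s}|\mathcal K)=\E(N^s_{t-s}|\cH^s_{t-s})=0.
\]
So all cross moments between the terms of \eqref{red} vanish. Independence of $u_s$ and $\xi_s$ gives the remaining terms of \eqref{cov}.
\ok

For $Q>0$, $R>0$ and $Z\geq0$, put
\begin{align*}
\Psi(Z)&=R+L'ZL+\Pi(Z),\\
K_Z&=-\Psi(Z)^{-1}L'ZA_1,\\
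\cR(Z)&=A_1'ZA_1+Q-A_1'ZL\Psi(Z)^{-1}L'ZA_1.
\end{align*}

\begin{theorem}\label{th1}
Let Assumptions 1--2 hold and fix any $Q>0$, $R>0$. System \eqref{sys} is mean-square stabilizable if and only if the $q\times q$ DDARE
\begin{equation}
Z=\cR(Z)\label{dare}
\end{equation}
has a solution $Z>0$. In that case:

a) The solution is unique, and $\cR^j(Z_0)\to Z$ for every $Z_0\geq0$.

b) For every admissible $w$, in particular $w=0$, the law
\begin{equation}
u_t=K_Z\eta_t+w_t\label{law}
\end{equation}
makes $x$ and $u$ square summable.

c) If $D<\infty$ and $w=0$, then $\E|x_t|^2$ and $\E|u_t|^2$ decay exponentially.
\end{theorem}

\textbf{Proof.} See Appendix \ref{appA}. \ok

\begin{remark}
For \eqref{old} with independent noises, $A$ invertible, $T=I$ and the natural filtration, we get $L=\sum_\tau A^{-\tau}B_\tau$ and $\Pi(Z)=\sum_\tau\sigma_\tau^2C_\tau'ZC_\tau$, where $\sigma^2_\tau$ is the variance of $\omega_t^\tau$. After the substitution $Z=(A')^D\tilde ZA^D$ and a renaming of the weights, \eqref{dare} is the DDARE of \cite[Theorem 1]{tan}. The $G_k$ are then deterministic, and the controller of \cite{tan} is \eqref{law} with a finitely supported $w$ that accounts for the initial inputs.
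\end{remark}

\begin{remark}
Assumption 2 cannot simply be deleted. Take $A=1$ and deterministic taps with $\sum_\tau H_\tau z^\tau=(1-z)^{1/4}$. Assumption 1 holds and $L=0$, so \eqref{dare} has no solution. Yet the input with generating function $-(1-z)^{-1/4}(x_0+\sum_t\delta_tz^t)$ is square summable and gives $x_t=0$ for $t\geq1$.
\end{remark}

\subsection{Lyapunov-type Stabilization Criterion}

The $N_k$ are martingale differences, so $\sum_kN_k$ converges in mean square by Lemma \ref{lem1}. Consider the delay-free system
\begin{equation}
\beta_{t+1}=A_1\beta_t+\Big(L+\sum_{k\geq0}N^t_k\Big)v_t\label{free}
\end{equation}
and the operator
\[
\cL_K(P)=(A_1+LK)'P(A_1+LK)+K'\Pi(P)K.
\]
In view of \eqref{LN}, system \eqref{free} treats news about an input of age $k$ as a noise amplified by $A_1^k$.

\begin{theorem}\label{th2}
Under Assumptions 1--2, each of the following is equivalent to mean-square stabilizability of \eqref{sys}.

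a) Some law $v_t=K\beta_t$ gives $\E|\beta_t|^2\to0$ in \eqref{free} for all $\beta_0$.

b) For every $Q>0$ there are $K$ and $P>0$ with $P=Q+\cL_K(P)$.

c) There are $K$ and $P>0$ with $P>\cL_K(P)$.

d) The following LMI in $X\in\mathbb R^{q\times q}$, $Y\in\mathbb R^{m\times q}$ and $U\in\mathbb R^{m\times m}$ is feasible:
\begin{equation}
\begin{gathered}
\Sigma=\begin{bmatrix}X&Y'\\Y&U\end{bmatrix}\geq0,\\
X>[A_1~L]\,\Sigma\,[A_1~L]'+\Pi^*(U).
\end{gathered}\label{lmi}
\end{equation}
\end{theorem}

\textbf{Proof.}
By Theorem \ref{th1} and Lemma \ref{lem3} in Appendix \ref{appA}, both stabilizability and d) are equivalent to $\rho(\cL_K)<1$ for some $K$. Orthogonality of the $N_k$ shows that the closed loop in a) satisfies $\E(\beta_{t+1}\beta_{t+1}')=\cL_K^*(\E(\beta_t\beta_t'))$. The matrices $\beta_0\beta_0'$ span the symmetric matrices, so a) is the same condition. If it holds, $P=\sum_j\cL_K^j(Q)$ gives b), and b) implies c). Finally, c) gives $\cL_K^j(P)\leq\theta^jP$ for some $\theta<1$. As $\cL_K$ preserves order, $\rho(\cL_K)<1$.
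\ok

For one input the test is explicit. The proof uses the classical minimum-energy gain.

\begin{corollary}\label{cor}
Let Assumption 1 hold, let $m=1$, and let all eigenvalues of $A_1$ have modulus greater than one. Put $\Xi=\sum_{j\geq1}A_1^{-j}LL'(A_1')^{-j}$. Then \eqref{sys} is stabilizable if and only if $\Xi>0$ and $\Pi(\Xi^{-1})<1$. For scalar $A_1=a$ this reads
\begin{equation}
(a^2-1)\sum_k\E N_k^2<L^2.\label{scalar}
\end{equation}
\end{corollary}

\textbf{Proof.}
Write $F=A_1+LK$.

\emph{Sufficiency.} Take $P=\Xi^{-1}$ and $K=-L'(A_1')^{-1}P$. From $A_1\Xi A_1'=\Xi+LL'$ we get $F=\Xi(A_1')^{-1}\Xi^{-1}$ and $F'PF+K'K=P$. Thus $\rho(F)<1$. With $P_\epsilon=P+\epsilon\sum_{j\geq0}(F')^jF^j$,
\[
P_\epsilon-\cL_K(P_\epsilon)=\epsilon I+(1-\Pi(P_\epsilon))K'K,
\]
which is positive definite for small $\epsilon>0$.

\emph{Necessity.} Let $P>\cL_K(P)$ with $P>0$. Then $\rho(F)<1$ and $P>\Pi(P)J$, where $J=\sum_{j\geq0}(F')^jK'KF^j$. Telescoping gives $\sum_{j\geq0}A_1^{-j-1}LKF^j=-I$. Hence $\left[\begin{smallmatrix}\Xi&-I\\-I&J\end{smallmatrix}\right]$ is a Gram matrix, which forces $\Xi>0$ and $J\geq\Xi^{-1}$. If $\Pi=0$ we are done. Otherwise, applying $\Pi$ to $P>\Pi(P)\Xi^{-1}$ gives $\Pi(\Xi^{-1})<1$.
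\ok

\subsection{Stabilization by State Feedback}

The law \eqref{law} uses the past taps, while the state reveals only a sum of their contributions. For discrete taps, a small perturbation of the inputs makes this sum decodable. Conveying information by arbitrarily small changes of a control is an old idea; see \cite{sandell}.

\begin{theorem}\label{th3}
Let Assumptions 1--2 hold, let each tap take countably many values, and form \eqref{dare} with the natural filtration. Then \eqref{sys} can be stabilized by a law that uses only $x_0,\ldots,x_t$ and the earlier inputs if and only if \eqref{dare} has a solution $Z>0$.
\end{theorem}

\textbf{Proof.}
Such a law produces an adapted input, so necessity follows from Theorem \ref{th1}.

For sufficiency, let $\mathcal V$ be the countable set of all differences of two values of the same tap, including $0$. Given the earlier inputs, call $u\in\mathbb R^m$ \emph{forbidden} at time $t$ if
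\[
V_tu+\sum_{s<t}V_su_s=0
\]
for some $V_s\in\mathcal V$, $s\leq t$, with $V_t\neq0$. Only finitely many earlier inputs are nonzero. The forbidden set is thus a countable union of proper affine subspaces and has Lebesgue measure zero. By any fixed rule, choose $u_t$ outside this set with $|u_t-K_Z\eta_t|\leq2^{-t}$.

We check by induction that the controller knows $\eta_t$. Clearly $\eta_0=Tx_0$ is known. At time $t+1$ the controller knows
\[
x_{t+1}-Ax_t=\sum_{s\leq t}H^s_{t-s}u_s.
\]
Suppose two lists of tap values give this sum and differ at some index $s\geq0$. For the largest such $s$, the input $u_s$ was forbidden at time $s$, a contradiction. So $H^s_{t-s}$ is determined for all $0\leq s\leq t$. Since $G^s_{t+1-s}$ is a function of $H^s_0,\ldots,H^s_{t-s}$, the controller knows $\eta_{t+1}$.

For given initial data, $u_t$ is a function of finitely many countably valued past taps, so it is $\mathcal F_t$-measurable. Theorem \ref{th1} b) applies with $|w_t|\leq2^{-t}$.
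\ok

This law is nonlinear and needs exact state measurements. It shows that acknowledgments of past taps do not move the threshold. When they are available, \eqref{law} is the law to implement.

\section{Application}

Consider $x_{t+1}=Ax_t+Bv_t$ with $(A,B)$ stabilizable and $\rho=\rho(A)>1$. At time $s$ the controller sends a time-stamped packet $u_s\in\mathbb R^m$, which arrives at time $s+d_s$. The $d_s$ are independent copies of $d\in\{0,1,\ldots,\infty\}$. Arrivals are acknowledged, that is, $\cH_k=\sigma(\min(d,k))$.

A \emph{linear superposition receiver} consists of a packet dimension $m$ and matrices $W_{k,j}$, $k,j\geq0$, of which finitely many are nonzero. It applies
\[
v_t=\sum_{s:\,s+d_s\leq t}W_{d_s,\,t-s-d_s}u_s.
\]
Each packet is thus played out through a filter that depends on its own delay. The delay-dependent weights of \cite{lls21} are the case in which only $j=0$ occurs. The loop is \eqref{sys} with $H_\tau=\mathbf 1_{\{d\leq\tau\}}BW_{d,\tau-d}$ and $D<\infty$.

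Put $S_k=\mathbf P(d\geq k)$ and
\begin{equation}
h=\sum_{k\geq0}\rho^{-2k}\Big(\frac1{S_{k+1}}-\frac1{S_k}\Big)\in[0,\infty],\label{h}
\end{equation}
with $h=\infty$ if some $S_k$ is zero.

\begin{theorem}\label{th4}
There is a linear superposition receiver for which the loop is mean-square stabilizable if and only if
\[
\rho^2<1+h.
\]
In that case the receiver can be chosen so that state feedback without acknowledgments suffices. If $0<h<\infty$ and an integer $r\geq0$ is added to all delays, the condition becomes
\[
r<\frac{\ln h-\ln(\rho^2-1)}{\ln\rho^2}.
\]
\end{theorem}

\textbf{Proof.} See Appendix \ref{appB}. \ok

\begin{remark}
The delay margin has the form found in \cite[Theorem 4]{tan} for diagonal systems with constant delay. For a constant delay $r$ and loss probability $p$, the condition is $p<1/(\rho^{2r+2}-\rho^{2r}+1)$, which is the scalar bound of \cite{tan15}. Theorem \ref{th4} makes no claim about receivers whose treatment of a packet depends on the arrival of other packets, such as those in \cite{fischer}.
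\end{remark}

\section{Examples}

Both examples concern a scalar plant with pole $a>1$.

\begin{example}
Let $\mathbf P(d=k)=(1-p)p^k$ with $0<p<1$, and apply each packet on arrival, so $H_\tau=\mathbf 1_{\{d=\tau\}}$ and $D=\infty$. Then $L=a(1-p)/(a-p)$ and $G_k=\mathbf 1_{\{d\geq k\}}L/a$. By \eqref{rec},
\[
\E N_k^2=p^{k+1}(1-p)\frac{(a-1)^2}{(a-p)^2}.
\]
Condition \eqref{scalar} becomes $p(a^2-1)(a-1)^2<a^2(1-p)^2$. For the best superposition receiver, \eqref{h} gives $p<(2a^2-1)/a^4$. At $a=2$ the two bounds on $p$ are $(11-\sqrt{57})/8\approx0.431$ and $7/16$. Discarding all late packets requires $p<1/4$.
\ok
\end{example}

\begin{example}\label{ex2}
Let $d$ be uniform on $\{0,1\}$ and use real weights $\alpha_0,\alpha_1$ as in \cite{lls21,lls24}:
\[
x_{t+1}=ax_t+\alpha_0(1-d_t)u_t+\alpha_1d_{t-1}u_{t-1}.
\]
For $\alpha_0\neq0$ the first tap reveals $d$, and \eqref{scalar} reads
\[
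(a^2-1)(a\alpha_0-\alpha_1)^2<(a\alpha_0+\alpha_1)^2.
\]
For every $a$ this holds when $\alpha_1/\alpha_0$ is close to $a$, and Theorem \ref{th3} then provides a stabilizing state feedback.

Now suppose that a law $u_t=\sum_{j=0}^t\kappa_jx_{t-j}$ with deterministic $\kappa_j$ stabilizes from $x_0=1$ and zero initial inputs. This form includes every LTI controller started at rest, and the class used in \cite{tan}. Put $\epsilon_t=(d_t-\frac12)u_t$, $b(z)=(\alpha_0+\alpha_1z)/2$ and $c(z)=\alpha_1z-\alpha_0$. As formal power series,
\[
(1-az)x=1+zbu+zc\epsilon,\qquad u=g\cdot(1+zc\epsilon),
\]
where $g=\kappa/(1-az-zb\kappa)$. The $\epsilon_t$ are centered and orthogonal, with $\E\epsilon_t^2=\E u_t^2/4$. So $\E u=g$, and the finite energy $\mathcal E=\sum_t\E u_t^2$ satisfies
\[
\mathcal E=\|g\|_2^2+\tfrac14\|gc\|_2^2\,\mathcal E,
\]
where $\|\cdot\|_2$ is the $\ell^2$ norm of the coefficients. Since $\E x_t$ is bounded, we may take means in the first identity and set $z=1/a$. This gives $b(1/a)g(1/a)=-a$. Hence $g\neq0$ and $\|gc\|_2^2<4$.

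Let $\mu=\max(|\alpha_0|,|\alpha_1|)$. The polynomials $c$ and $\alpha_0z-\alpha_1$ have equal modulus on the unit circle, and one of them has modulus at least $\mu(1-1/a)$ at $1/a$. Also $|b(1/a)|\leq\mu(1+1/a)/2$. The Cauchy--Schwarz bound $\|\varphi\|_2^2\geq(1-a^{-2})|\varphi(1/a)|^2$ now yields
\[
\|gc\|_2^2\geq\frac{4(a-1)^3}{a+1}.
\]
So $(a-1)^3<a+1$. No LTI law works for $a\geq3$, whatever the weights.
\ok
\end{example}

\section{Conclusion}

Under Assumptions 1--2, one Riccati equation of at most the plant's order decides mean-square stabilizability when the inputs have i.i.d.\ impulse responses and the past taps are known. For countably valued taps the state alone suffices. Random delays lead to the closed-form threshold of Theorem \ref{th4}. We have not treated dependence between different inputs, state-dependent noise, or state feedback under dependent taps with continuous laws.

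\appendices
\section{Proof of Theorem \ref{th1}}\label{appA}

The first step is standard in the delay-free theory \cite{dekoning,rami}. We prove it in the form needed here.

\begin{lemma}\label{lem3}
The following are equivalent: (i) \eqref{lmi} is feasible; (ii) $\rho(\cL_K)<1$ for some $K$; (iii) \eqref{dare} has a solution $Z>0$. In that case $\cL_{K_Z}(Z)\leq Z-Q$, and Theorem \ref{th1} a) holds.
\end{lemma}

\textbf{Proof.}
An order-preserving linear map $\cL$ on symmetric matrices has $\rho(\cL)<1$ if and only if $\cL(X)<X$ for some $X>0$. Indeed, one direction follows from $X=\sum_j\cL^j(I)$, and the other from $\cL^j(X)\leq\theta^jX$ with $\theta<1$.

If (i) holds, then $X>0$. With $K=YX^{-1}$, the Schur complement gives $U\geq KXK'$. Hence $X>\cL_K^*(X)$, which yields (ii). Conversely, under (ii) take $X>0$ with $X>\cL_K^*(X)$, and set $Y=KX$, $U=KXK'$.

Completing the square gives, for $Z\geq0$ and every $K$,
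\begin{equation}
\cR(Z)\leq Q+K'RK+\cL_K(Z),\label{sq}
\end{equation}
with equality at $K=K_Z$. Thus $\cR$ is monotone and $\cR(Z)\geq Q$. If (iii) holds, then $\cL_{K_Z}(Z)\leq Z-Q$, which gives (ii). If (ii) holds, $P=\sum_j\cL_K^j(Q+K'RK)$ satisfies $\cR(P)\leq P$. So $\cR^j(0)$ increases and is bounded by $P$. Its limit $Z\geq Q$ solves \eqref{dare} by continuity. For $Z_0\geq0$, induction with \eqref{sq} gives
\[
\cR^j(0)\leq\cR^j(Z_0)\leq Z+\cL_{K_Z}^j(Z_0-Z).
\]
Both bounds tend to $Z$, which proves convergence and uniqueness.
\ok

\textbf{Proof of the theorem.}
\emph{Sufficiency.} Let $K=K_Z$ and choose $\theta<1$ with $\cL_K(Z)\leq\theta Z$. Apply \eqref{law} and put $V_t=\E(\eta_t'Z\eta_t)$, which is finite by induction. Multiply \eqref{cov} by $Z$, take traces and sum over $0\leq t\leq\ell$. This gives
\[
\sum_{t=0}^{\ell+1}V_t\leq V_0+\sum_{t=0}^\ell\E\big(\zeta_t'Z\zeta_t+u_t'\Pi(Z)u_t\big).
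\]
Here $\zeta_t=(A_1+LK)\eta_t+Lw_t+T\delta_t$. Fix $\epsilon>0$ with $\theta_1=(1+\epsilon)\theta<1$. By $|y+z|^2\leq(1+\epsilon)|y|^2+(1+\epsilon^{-1})|z|^2$, the $t$th summand on the right is at most
\[
\theta_1V_t+c\,\E(|w_t|^2+|\delta_t|^2)
\]
for a constant $c$. Therefore $\sum_tV_t<\infty$, and $u$ is admissible. By \eqref{eta} and Lemma \ref{lem1}, $Tx$ is square summable. By Lemma \ref{lem1} a), $\tilde Tx$ is the state of a system with matrix $A_2$ and a square summable input. Since $\rho(A_2)<1$, it is square summable as well. This proves b), and hence stabilizability.

If $D<\infty$, then $N_k=0$ for $k>D$ and $\delta_t=0$ for $t\geq D$. Take $\gamma>1$ with $\gamma^{D+1}\theta_1<1$, and multiply \eqref{cov} by $\gamma^{t+1}$ before summing. For $w=0$ the same estimate gives $\sum_t\gamma^tV_t<\infty$. So $\eta$ and $u$ decay exponentially in mean square. By \eqref{eta} and $\rho(A_2)<1$, so does $x$. This proves c).

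\emph{Necessity.} For $i=1,\ldots,q$, take zero initial inputs, an $x_0$ for which $Tx_0$ is the $i$th unit vector, and a stabilizing admissible input. In each run $\delta=0$, and $\E|\eta_t|^2\to0$ by \eqref{eta} and Lemma \ref{lem1}. Let
\[
\Sigma_t=\begin{bmatrix}X_t&Y_t'\\Y_t&U_t\end{bmatrix}\geq0
\]
be the sum over the $q$ runs of the second-moment matrices of $(\eta_t',u_t')'$. Then $X_0=I$, $X_t\to0$ and $\sum_t\|U_t\|<\infty$. Put $\Sigma=\sum_{t=0}^\ell\Sigma_t$, with blocks $X,Y,U$. Summing \eqref{cov} gives
\[
X-[A_1~L]\Sigma[A_1~L]'-\Pi^*(U)=I-X_{\ell+1}-\Delta_\ell,
\]
where
\[
\Delta_\ell=\sum_{s=0}^\ell\ \sum_{k>\ell-s}\E(N_kU_sN_k').
\]
The $s$th term of $\Delta_\ell$ tends to zero as $\ell\to\infty$, and its norm is at most $\|U_s\|\sum_k\E\|N_k\|^2$. By dominated convergence, $\Delta_\ell\to0$. Thus $\Sigma$ satisfies \eqref{lmi} for large $\ell$, and Lemma \ref{lem3} completes the proof.
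\ok

\section{Proof of Theorem \ref{th4}}\label{appB}

\textbf{Proof.}
Let $A_1$ carry the eigenvalues of modulus at least one, so that $(A_1,TB)$ is controllable.

\emph{Step 1: a variance formula.} Suppose all $S_k>0$. Put $p_k=S_k-S_{k+1}$ and $c_k=1/S_{k+1}-1/S_k$. Let $f$ be a complex function of $d$ that vanishes for all large $d$ and at $\infty$. Put $f_k=\E(f|\cH_k)$ and $g_k=\E(f|d\geq k)$.

The increment $f_{k+1}-f_k$ is zero on $\{d<k\}$, equals $g_{k+1}-g_k$ on $\{d>k\}$, is constant on $\{d=k\}$, and has mean zero. If $c_k=0$, it vanishes almost surely and $g_k=g_{k+1}$. Otherwise
\begin{align}
\E|f_{k+1}-f_k|^2&=\Big(S_{k+1}+\frac{S_{k+1}^2}{p_k}\Big)|g_k-g_{k+1}|^2\nonumber\\
&=|g_k-g_{k+1}|^2/c_k.\label{var}
\end{align}
Since $\E f=\sum_k(g_k-g_{k+1})$, for $h<\infty$ the Cauchy--Schwarz inequality gives
\begin{equation}
|\E f|^2\leq h\sum_k\rho^{2k}\E|f_{k+1}-f_k|^2.\label{cs}
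\end{equation}

\emph{Step 2: necessity.} We may assume $h<\infty$. If the loop is stabilizable, Theorem \ref{th1} and Lemma \ref{lem3} give $K$ and $X>0$ with
\[
X>FXF'+\Pi^*(KXK'),\qquad F=A_1+LK.
\]
Let $y\neq0$ be a complex row vector with $yA_1=\lambda y$ and $|\lambda|=\rho$. For $z\in\mathbb R^m$, the function $f=yMz$ is as in Step 1, with $\E f=yLz$ and $yN_kz=\lambda^k(f_{k+1}-f_k)$. Summing \eqref{cs} over the columns $z$ of $KX^{1/2}$ yields
\[
|yLKX^{1/2}|^2\leq h\pi,\qquad \pi=y\,\Pi^*(KXK')\,\bar y'.
\]
Since $\lambda y=yF-yLK$,
\begin{align*}
\rho|yX^{1/2}|&\leq|yFX^{1/2}|+\sqrt{h\pi}\\
&\leq\sqrt{1+h}\,\big(|yFX^{1/2}|^2+\pi\big)^{1/2}\\
&<\sqrt{1+h}\,|yX^{1/2}|.
\end{align*}
Hence $\rho^2<1+h$.

\emph{Step 3: choice of weights.} Let $\rho^2<1+h$. We construct a real $f$, vanishing outside some $\{0,\ldots,\ell\}$, with $\E f=1$ and
\begin{equation}
\sigma:=\sum_k\rho^{2k}e_k<\frac1{\rho^2-1},\quad e_k=\E(f_{k+1}-f_k)^2.\label{sig}
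\end{equation}
If $S_{\ell+1}=0$ for some $\ell$, take $f=1$ on $\{0,\ldots,\ell\}$, so that $\sigma=0$. Otherwise choose $\ell$ with $h_\ell=\sum_{k\leq\ell}\rho^{-2k}c_k>\rho^2-1$, and set
\[
g_k=\frac1{h_\ell}\sum_{j=k}^\ell\rho^{-2j}c_j,\qquad f(k)=\frac{S_kg_k-S_{k+1}g_{k+1}}{p_k}.
\]
When $p_k=0$ the numerator vanishes and we put $f(k)=0$. We also put $f(\infty)=0$. Telescoping gives $\E(f|d\geq k)=g_k$. So $\E f=g_0=1$, and \eqref{var} gives $\sigma=1/h_\ell$, which proves \eqref{sig}.

\emph{Step 4: sufficiency.} Take $m=q$. For each $k\leq\ell$, choose $W_{k,0}$ with $BW_{k,0}\neq0$. By controllability, $[A_1^{-1}TB~\cdots~A_1^{-q}TB]$ has full row rank. We can therefore choose $W_{k,1},\ldots,W_{k,q}$ with
\[
\sum_{j=0}^qA_1^{-j}TBW_{k,j}=f(k)A_1^k.
\]
Set all other $W_{k,j}$ to zero. Then $M=f(d)I$, $L=I$ and $N_k=(f_{k+1}-f_k)A_1^k$. For $K=-A_1/(1+\sigma)$ we have $\cL_K=\phi(\mathcal A)$, where $\mathcal A(P)=A_1'PA_1$ and
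\[
\phi(z)=\frac{z}{(1+\sigma)^2}\Big(\sigma^2+\sum_{k\leq\ell}e_kz^k\Big).
\]
The coefficients of $\phi$ are nonnegative and $\rho(\mathcal A)\leq\rho^2$. By \eqref{sig},
\[
\rho(\cL_K)\leq\phi(\rho^2)=\frac{\rho^2\sigma}{1+\sigma}<1.
\]
So the loop is stabilizable, by Lemma \ref{lem3} and Theorem \ref{th1}.

For this receiver the first nonzero tap has index $d$ if $d\leq\ell$, and all taps vanish otherwise. The natural filtration is therefore $\sigma(\min(d,k,\ell+1))$. It gives the same $M_k$ as $\cH_k$, so Theorem \ref{th3} provides a stabilizing state feedback.

Finally, adding $r$ to all delays replaces $h$ by $\rho^{-2r}h$ in \eqref{h}, which gives the delay margin.
\ok

\end{document}
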